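# Latent Variable Modeling from Mixed Data When Missingness Depends on Latent Responses: Four Categories Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian copula factor models in which the missingness of one item is an unknown function of the latent response behind another, ordinal, item. Such data are missing at random before discretization but not after it. If all items are ordinal, the loading of the incomplete item is generically not identified. If one continuous item is correlated with the factor, however weakly, and the incomplete item has at least four categories, the loading can be estimated at rate $n^{-1/2}$. Three categories do not suffice. For scales without binary items we find the exact boundary in that case. The parametric rate survives when two subset sums of the items' signal-to-noise ratios nearly coincide, and otherwise the minimax rate is $n^{-1/2+\Theta(1/\log\log n)}$.

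**Keywords:** Gaussian copula factor model; ordinal data; nonignorable missing values; moment conditions; minimax rates

## 1 Introduction

Confirmatory factor analysis usually treats an ordinal answer as a coarse reading of a Gaussian latent response. Cui et al. (2018) build on this view in their Bayesian Gaussian copula factor (BGCF) approach for mixed data. They give a consistency theorem for values missing completely at random (MCAR), and use simulations to examine values missing at random (MAR).

In those simulations, item $2j$ is deleted whenever the *latent response* of item $2j-1$ falls below a cut-off. This is MAR if item $2j-1$ is continuous. It is in general not MAR if that item is ordinal, because its latent response is never seen. The mechanism is nevertheless a plausible one. A respondent who skips a follow-up question reacts to how they feel, which the ticked box records only roughly.

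We therefore ask what can be learned about a loading when missingness is an arbitrary function of the latent response behind an ordinal item. To our knowledge this question has not been studied. Provided the fully observed items identify their own parameters, the answer has three parts.

1. With ordinal items only, the loading is generically not identified.
2. With one continuous item, the loading of an item with four or more categories is always $\sqrt n$-estimable. This remains true if missingness depends on the factor itself.
3. For an item with three categories, $\sqrt n$-estimability depends on the other loadings through an explicit subset-sum condition. It can be lost, regained and lost again as the loading increases.

Section 2 describes the mechanism and earlier work. Section 3 presents the estimator and the theorems, Section 4 applies them to two designs, and Section 5 discusses their limits. The proofs are in the appendices.

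## 2 Background

### 2.1 Missingness Mechanism

Let $\boldsymbol\eta$, $\mathbf Z$ and $\mathbf Y$ denote the factors, the latent responses and the items. Suppose that $Y_1$ and $Y_2$ measure the same factor $\eta$ with positive loadings. The *trigger* $Y_1$ is always observed, and $R$ indicates whether $Y_2$ is observed.

**Definition 1 (Latent MAR).** The mechanism is *latent MAR* if $P(R=1\mid\mathbf Z,\boldsymbol\eta)=\pi(Z_1)$ for an unknown measurable function $\pi:\mathbb R\to[0,1]$.

Cui et al. (2018) take $\pi(z)=1\{z\ge z^*\}$. Suppose that $z^*$ lies strictly inside category $l$ of $Y_1$. Then $P(R=1\mid Y_1=l,\eta=x)$ is strictly increasing in $x$. Moving $Y_2$ from its lowest to its highest category multiplies the density of $\eta$ given $\mathbf Y$ by a strictly increasing function. Hence $P(R=1\mid \mathbf Y)$ depends on $Y_2$, and the data are not MAR in the sense of Rubin (1976).

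### 2.2 Parameter Estimation with Nonignorable Missing Values

Inference for Gaussian copulas with mixed margins commonly uses the rank likelihood of Hoff (2007). Murray et al. (2013) study its consistency for complete data, and Feldman and Kowal (2022) do so under MAR. Feldman et al. (2024) allow nonignorable missingness, but require auxiliary quantiles and a Gaussian copula that includes the missingness indicators. Definition 1 is a form of latent ignorability (Harel and Schafer, 2009), which is usually handled with a parametric selection model (Holman and Glas, 2005). We leave $\pi$ free, and the continuous items act as instruments, much as in D'Haultfœuille (2010).

Among respondents, the factor has an unknown distribution and is measured with Gaussian error. The closest technical work is therefore on errors in variables. Stefanski and Carroll (1987) obtain exact estimating equations for canonical links such as the logit. Tsiatis and Ma (2004) give a general construction, which needs a nondegenerate efficient score. Butucea and Taupin (2008) reach the rate $n^{-1/2}$ when a weighted regression function is smoother than the error density. Theorem 2 below holds for the ordered probit at every noise level, and Theorem 3 gives matching conditions for a whole scale of items.

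Our moment functions are an instance of functional differencing (Bonhomme, 2012; Dhaene and Weidner, 2023). They combine the comparison of two response patterns (Rasch, 1960) with unbiased estimation of functions of a normal mean (Stefanski, 1989) and a weight function as in Butucea and Taupin (2008). The lower bound uses Hermite expansions and duality (Cai and Low, 2011; Polyanskiy and Wu, 2019), together with a local version of the argument behind the uncertainty principle of Hardy (1933).

## 3 Method

We first fix the model, then derive moment conditions that do not involve the mechanism, and finally state the results.

### 3.1 Model and Notation

**Definition 2 (Gaussian Copula Factor Model).** Let $\boldsymbol\eta\sim\mathcal N(0,C)$, with $C$ a positive definite correlation matrix, and let
$$Z_j=\lambda_j\eta_{q(j)}+(1-\lambda_j^2)^{1/2}e_j,\qquad 0<\lambda_j<1,$$
where the $e_j$ are standard normal and independent of each other and of $\boldsymbol\eta$. A continuous item $Y_j$ is an unknown strictly increasing function of $Z_j$. An ordinal item is an increasing step function of $Z_j$ with values $1,\dots,K_j$. The parameter $\theta$ consists of $C$, the loadings and the thresholds.

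This is the pure measurement model of Cui et al. (2018), with items coded so that the loadings are positive. We observe $n$ independent rows.

Put $b_j=\lambda_j/(1-\lambda_j^2)^{1/2}$, and call $u_j=b_j^2$ the signal-to-noise ratio of item $j$. An ordinal indicator of $\eta$ equals $k$ when $a_{j,k-1}<b_j\eta+e_j\le a_{jk}$, where $a_{j0}=-\infty$ and $a_{jK_j}=\infty$. Writing $\phi$ and $\Phi$ for the standard normal density and distribution function,
$$p_{jk}(x):=P(Y_j=k\mid\eta=x)=e^{-u_jx^2/2}\int_{a_{j,k-1}}^{a_{jk}}\phi(s)e^{b_jsx}\,ds. \tag{1}$$
Let $\mathcal O$ be the set of ordinal indicators of $\eta$ other than the trigger, so that $2\in\mathcal O$. For $J\subseteq\mathcal O$ write $u_J=\sum_{j\in J}u_j$.

Let $\mathcal C$ be a set of always observed continuous items that does not contain the trigger. With $\gamma=\mathrm{Cov}(\mathbf Z_{\mathcal C},\eta)$ and $V=\mathrm{Cov}(\mathbf Z_{\mathcal C}\mid\eta)$, define
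$$\omega=\gamma^TV^{-1}\gamma,\qquad W=\gamma^TV^{-1}\mathbf Z_{\mathcal C}/\omega .$$
Then $W\mid\eta\sim\mathcal N(\eta,1/\omega)$.

**Assumption 1.** The parameter lies in a compact set $\Theta$ on which $\omega>0$. There are three always observed items, at least two of them indicators of $\eta$, that are correlated with $\eta$ throughout $\Theta$.

Let $\nu$ collect $\gamma$, $V$, and the loadings and thresholds of the always observed ordinal indicators of $\eta$. The latent correlations $s_{ij}$ of always observed items are $\sqrt n$-estimable, for example by tetrachoric correlations after dichotomizing. If $i,j$ are the two indicators in Assumption 1 and $l$ is the third item, then $\lambda_i^2=s_{ij}s_{il}/s_{jl}$, and $\mathrm{Cov}(Z_m,\eta)=s_{im}/\lambda_i$ for $m\ne i$. This gives an estimator with $\hat\nu-\nu=O_P(n^{-1/2})$.

### 3.2 Inference from Interior Categories

A *box* is an event $A=\{Y_j=k_j\text{ for all }j\in J\}$ with $J\subseteq\mathcal O$ and $1<k_j<K_j$. The set $J$ may be empty, and we write $u_A=u_J$. By (1),
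$$p_A(x):=P(A\mid\eta=x)=e^{-u_Ax^2/2}\int e^{sx}\mu_A(ds),$$
where $\mu_A$ is the image under $\sum_{j\in J} b_js_j$ of the standard Gaussian measure on $\prod_{j\in J}(a_{j,k_j-1},a_{jk_j}]$. Because the categories are interior, $\mu_A$ has compact support.

For $\sigma>0$ define
$$\chi_{\sigma,s}(w)=\sqrt{\omega/\sigma}\,\exp\Big\{\frac{\omega w^2}{2}-\frac{(\omega w-s)^2}{2\sigma}\Big\}.$$
A Gaussian integral gives $E[\chi_{\sigma,s}(W)\mid\eta=x]=e^{(\sigma-\omega)x^2/2+sx}$. For two boxes with $\sigma+u_B-u_A>0$ and for $t\in[-1,1]$, set
$$g_t=1_B\int\chi_{\sigma+u_B-u_A,\,s+t}(W)\,\mu_A(ds)-1_A\int\chi_{\sigma,\,s+t}(W)\,\mu_B(ds). \tag{2}$$
Given $\eta=x$, the two integrals have means $m_t(x)p_A(x)$ and $m_t(x)p_B(x)$, where $m_t(x)=e^{(\sigma+u_B-\omega)x^2/2+tx}$. Therefore
$$E[g_t\mid\eta]=m_t\,(p_Bp_A-p_Ap_B)=0. \tag{3}$$
This identity survives any selection on $\eta$. It is useful when $g_t$ has finite variance, which requires $u_B-u_A$ to be small compared with $\omega$.

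#### 3.2.1 Four or More Categories

Take $A=\{Y_2=2\}$ and $B=\{Y_2=3\}$. Then $u_A=u_B$, so $g_t$ is bounded whenever $\sigma<\omega$. We use all respondents and set $Q=R$.

#### 3.2.2 Three Categories

Item 2 now has a single interior category, so one of the boxes must be built from other items. Suppose that all ordinal indicators of $\eta$, including the trigger, have at least three categories. We use the rows selected by $Q=R\,1\{Y_1=2\}$. Let
$$T_J=1+u_1+\omega+u_J ,$$
which is the precision of $\eta$ given $(Z_1,\mathbf Z_{\mathcal C},\mathbf Z_J)$, and define
$$\Delta(\theta)=\min_{\substack{J,J'\subseteq\mathcal O\\ 2\in J,\ 2\notin J'}}\frac{|u_J-u_{J'}|}{2}\Big(\frac1\omega+\frac1{\max(T_J,T_{J'})}\Big). \tag{4}$$
We take a pair $J,J'$ attaining the minimum at a pilot estimate. The two boxes put the items of $J$ and of $J'$, respectively, in category 2. They are labeled so that $u_A\le u_B$ at the pilot estimate.

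In both cases, let $\alpha$ consist of $b_2$ and the endpoints of the categories of item 2 that occur in $A$ or $B$.

**Algorithm 1** (Moment estimator of $\lambda_2$). Fix a small $\sigma>0$, and let $N$ be the least integer with $N!\ge n$.

1. Compute $\hat\nu$. Obtain $\hat W_i$ from $\hat\nu$ and the normal scores $\Phi^{-1}(\mathrm{rank}/(n+1))$ of the items in $\mathcal C$.
2. Compute the pilot estimate of Lemma 2, choose $A$ and $B$, and let $\tilde\alpha$ be the pilot value of $\alpha$.
3. Put $\hat\Psi_t(\alpha')=n^{-1}\sum_iQ_i\,g_t(\hat W_i,\mathbf Y_i;\hat\nu,\alpha')$.
4. Let $\hat\alpha$ minimize $\int_{-1}^1\hat\Psi_t(\alpha')^2dt$ over $|\alpha'-\tilde\alpha|\le N^{-1/4}$.
5. Return $\hat\lambda_2=\hat b_2/(1+\hat b_2^2)^{1/2}$.

### 3.3 Theoretical Analysis

Fix $\varepsilon\in(0,1/2)$. All $O_P$ statements are uniform over $\Theta$, the continuous margins and the stated mechanisms. The constant $\sigma$ is taken sufficiently small, depending only on $\Theta$.

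**Identifiability.** Without continuous items, no number of categories is enough.

**Theorem 1 (Ordinal Items Only).** Suppose that all items are ordinal and only $Y_2$ has missing values. For almost every $\theta$, the following holds for all $\theta'$ obtained by a sufficiently small change of $\lambda_2$. Some latent MAR mechanism gives the observed data the same law under $\theta'$ as they have under $\theta$ with $\pi\equiv1/2$.

Thus every estimator that is consistent under MCAR converges to a wrong loading under some latent MAR mechanism.

**Rates of estimation.** A continuous item restores identifiability, and the rate then depends on $K_2$.

**Theorem 2 (Four Categories Suffice).** Let Assumption 1 hold and let $K_2\ge4$. Consider all mechanisms with $P(R=1)\ge\varepsilon$ under which $R$ is independent of $(Z_2,\mathbf Z_{\mathcal C})$ given $\eta$. Then $\hat\lambda_2-\lambda_2=O_P(n^{-1/2})$.

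Latent MAR satisfies this independence condition. The function $\pi$ need not be smooth and may vanish on large sets.

**Theorem 3 (Three Categories).** Let Assumption 1 hold, let $K_2=3$, and let only $Y_2$ have missing values. Suppose that the trigger is ordinal, that every ordinal item measures $\eta$ and has at least three categories, and that $\mathcal C$ contains all continuous items. Consider all latent MAR mechanisms with $P(R=1\mid Y_1=2)\ge\varepsilon$.

(i) If $\Delta<1$ on $\Theta$, then $\hat\lambda_2-\lambda_2=O_P(n^{-1/2})$.

(ii) For any values of $\Delta$, the pilot estimator has error $O_P(n^{-1/2+M/\log\log n})$ for some constant $M$.

(iii) If $\Delta(\theta_0)>1$, there is $c>0$ such that, for every neighborhood $\mathcal V$ of $\theta_0$ and all estimators $\check\lambda_n$,
$$\liminf_{n\to\infty}\ \sup_{\theta\in\mathcal V,\ \pi}P\big(|\check\lambda_n-\lambda_2|\ge n^{-1/2+c/\log\log n}\big)\ge\tfrac12 .$$
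Part (iii) remains true if any of the ordinal items, including $Y_2$, are binary.

**Corollary 1.** Take any design with an ordinal trigger in which Assumption 1 can hold. Under latent MAR with $P(R=1)\ge\varepsilon$, the loading $\lambda_2$ is $\sqrt n$-estimable on every set $\Theta$ satisfying Assumption 1 if and only if $K_2\ge4$.

*Proof.* Sufficiency is Theorem 2. If $K_2\le3$, reveal the missing values of all other items and the latent responses of all indicators of other factors. This only makes estimation easier. In the resulting model $\Delta>1$ once $\lambda_2$ is close to one. Theorem 3(iii) then applies, since its proof uses only mechanisms with $\pi$ uniformly close to $1/2$. ∎

## 4 Illustration

**The mixed design of Cui et al. (2018).** There are four correlated factors with four indicators each. Two factors have continuous indicators, two have four-category indicators, and each even item is triggered by the preceding odd item. The odd items give $C$ and their own loadings at rate $n^{-1/2}$. For an even item, let $\mathcal C$ be the odd continuous items other than its trigger. If the even item is continuous, cut it into four fixed categories of positive probability. By Theorem 2, all loadings and residual variances are $\sqrt n$-estimable without knowledge of the mechanism.

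**A three-category item.** Take one factor with three-category items $Y_1,Y_2,Y_3$ and a continuous item $Y_4$. Let $\lambda_1=\lambda_3=0.7$ and $\lambda_4=0.3$, so that $u_1=u_3\approx0.961$ and $\omega\approx0.099$. Solving $\Delta=1$ gives the following ranges, with rounded endpoints.

| $\lambda_2$ | Pair $J,J'$ giving $\Delta<1$ | Minimax rate |
|---|---|---|
| $(0,\ 0.40)$ | $\{2,3\},\{3\}$ | $n^{-1/2}$ |
| $(0.40,\ 0.66)$ | none | $n^{-1/2+\Theta(1/\log\log n)}$ |
| $(0.66,\ 0.73)$ | $\{2\},\{3\}$ | $n^{-1/2}$ |
| $(0.73,\ 1)$ | none | $n^{-1/2+\Theta(1/\log\log n)}$ |

In the third row, item 3 has nearly the same loading as item 2 and supplies the second interior category that item 2 lacks.

## 5 Summary and Discussion

Discretizing the variable that drives missingness can make an ignorable problem unidentifiable. One continuous item restores identification. The parametric rate then comes from comparing two interior response patterns whose probabilities have nearly the same Gaussian decay in the factor. An item with four categories always provides such a pair by itself.

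Our results concern rates only. We have not derived limit distributions or studied finite samples, and the variance may be large when $\omega$ is small. Nor do we quantify the bias of BGCF in the simulations of Cui et al. (2018). Theorem 3 leaves open the case $\Delta=1$ and the constant in the exponent. For scales that contain binary items, or when other factors have ordinal indicators, we do not determine the exact boundary.

## Appendix A: Proof of Theorem 1

Let $I$ be the interval of $Z_1$ that corresponds to one category of $Y_1$. For a pattern $\mathbf y$ of the other items, put $k_{\mathbf y}^\theta(z)=P_\theta(\mathbf Y_{\setminus1}=\mathbf y\mid Z_1=z)$. The observed law is determined by the numbers $\int_I\pi k^\theta_{\mathbf y}\phi$ and by the law of $\mathbf Y_{\setminus2}$, which does not involve $\lambda_2$.

Suppose that the Gram matrix of the $k^\theta_{\mathbf y}$ in $L^2(I,\phi)$ is invertible for each $I$. For $\theta'$ near $\theta$, we can then solve
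$$\int_I\pi'k_{\mathbf y}^{\theta'}\phi=\tfrac12\int_Ik_{\mathbf y}^\theta\phi\quad\text{for all }\mathbf y$$
with $\pi'=\frac12+\sum_{\mathbf y}c_{\mathbf y}k_{\mathbf y}^{\theta'}$ on $I$. The coefficients tend to zero as $\theta'\to\theta$, so $0\le\pi'\le1$, as required.

The Gram entries are rectangle probabilities of a nondegenerate Gaussian vector, namely $Z_1$ and two conditionally independent copies of $\mathbf Z_{\setminus1}$. The determinant is thus real analytic on the connected parameter set. It extends continuously to the matrix $C$ with all entries equal to one. It therefore suffices to find a one-factor model in which the $k_{\mathbf y}$ are linearly independent on $I$.

In a one-factor model, $k_{\mathbf y}$ is a Gaussian convolution of $\prod_{j\ge2}p_{jy_j}$. A linear relation on $I$ extends to $\mathbb R$ by analyticity. Gaussian convolution is injective, so the same relation holds among these products. An invertible linear transformation turns the products into the functions $\prod_{j\ge2}\Phi(a_{jy_j}-b_jx)$. With $J=\{j\ge2:y_j<K_j\}$, the logarithm of such a function is
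$$-\tfrac12u_Jx^2+x\sum_{j\in J}a_{jy_j}b_j+O(\log x),\qquad x\to\infty .$$
For generic thresholds the coefficients of $x$ are pairwise distinct. The ratio of any two of the functions then tends to $0$ or $\infty$, so they are linearly independent. ∎

## Appendix B: Proof of Theorem 2 and Theorem 3(i), (ii)

From now on, $c$ and $M$ are positive constants that may change from line to line. Theorem 3(ii) is part of Lemma 2 below. We prove the other two statements together.

*Step 1: the boxes.* Take $\sigma<\min_\Theta\omega$. In Theorem 3(i), write $T_B=1+u_1+\omega+u_B$. The pilot is consistent and $\max_\Theta\Delta<1$. Hence, for small $\sigma$ and with probability tending to one, the selected boxes satisfy
$$-\frac\sigma2\le u_B-u_A\le\frac{2\omega T_B}{T_B+\omega}-2\sigma \tag{5}$$
at the true parameter. There are finitely many pairs of boxes. We may therefore fix one pair and restrict $\theta$ to the compact set on which (5) holds. In both theorems $EQ\ge c$, and given $\eta$ the variable $Q$ is independent of $(W,1_A,1_B)$.

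*Step 2: an envelope.* For bounded $s$, the function $\chi_{\sigma,s}(w)$ and its derivatives of order at most two are bounded by $\exp\{\omega(1-\omega/\sigma)w^2/2+M(1+|w|)\}$. Put
$$\kappa=\omega\Big(1-\frac{\omega}{\sigma+u_B-u_A}\Big),$$
and take $\kappa'$ slightly larger than $\kappa$. Evaluate $g_t$ at any $w$ with $|w-W|\le K$ and at any parameters near the truth. Then $g_t$ and its first two derivatives in $(w,\nu,\alpha')$ are bounded by $M_KG$, where $G=1+1_Be^{\kappa'W^2/2}$.

We claim that $QG$ is bounded in $L^r$ for some $r>2$. In Theorem 2 this holds because $\kappa<0$. In Theorem 3(i), equation (1) bounds the density of $\eta$ on $\{Y_1=2\}\cap B$ by $\exp\{-(T_B-\omega)x^2/2+M|x|\}$. By the Cauchy–Schwarz inequality,
$$\omega(1-\omega/T_B)\,W^2\le(T_B-\omega)\eta^2+\omega(W-\eta)^2 .$$
So $E[Q1_Be^{sW^2/2}]<\infty$ for $s<\omega(1-\omega/T_B)$. Finally, (5) gives $2\kappa<\omega(1-\omega/T_B)$, which proves the claim.

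*Step 3: the derivative.* Let $\bar\pi(x)=E[Q\mid\eta=x]$. Under a trial value $\alpha'$, the conditional mean of (2) is $m_t'(p_Bp_A'-p_Ap_B')$, where primes denote evaluation at $\alpha'$. The bracket vanishes at $\alpha'=\alpha$, so
$$\dot\Psi_t:=E[Q\nabla_\alpha g_t]=\int m_t\,p_Ap_B\,\nabla_\alpha\log(p_A/p_B)\,\bar\pi\phi\,dx .$$
The integrand is bounded by $e^{-x^2/2+M(1+|x|)}$.

Suppose that $\dot\Psi_t\cdot\dot\alpha=0$ for all $t\in[-1,1]$. By uniqueness of Laplace transforms, the derivative of $\log(p_A/p_B)$ in direction $\dot\alpha$ vanishes almost everywhere on $\{\bar\pi>0\}$. It is analytic in $x$, so it vanishes everywhere.

Write $b=b_2$, and consider an interior category of item 2 with endpoints $a_-<a_+$. Since $\phi(y)/\Phi(-y)=y+1/y+O(y^{-3})$, the directional derivative of its log-probability is
$$-b\dot b\,x^2+(b\dot a_\pm+a_\pm\dot b)\,x-a_\pm\dot a_\pm-\dot b/b+o(1),\qquad x\to\pm\infty. \tag{6}$$
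If $K_2=3$, only one box involves item 2. Then (6) vanishes, which gives $\dot\alpha=0$.

If $K_2\ge4$, the expansions for categories 2 and 3 agree at both ends. Thus $b\dot a_{2k}+a_{2k}\dot b=c_1$ and $a_{2k}\dot a_{2k}=c_2$ for $k=1,2,3$ and some real numbers $c_1,c_2$. The polynomial $\dot b\,a^2-c_1a+bc_2$ then has the three distinct roots $a_{21},a_{22},a_{23}$. So $\dot b=c_1=0$, and again $\dot\alpha=0$.

The set $\{0\le\bar\pi\le1,\ \int\bar\pi\phi\ge c\}$ is weak-* compact, and $\dot\Psi_t$ is bounded and jointly continuous in $(\theta,\bar\pi)$. With $\|\cdot\|$ the norm of $L^2[-1,1]$, it follows that $\|\dot\Psi\cdot\dot\alpha\|\ge c|\dot\alpha|$ uniformly.

*Step 4: conclusion.* Apply Lemma 1 with the exponent conjugate to $r$. By Step 2 and Hölder's inequality, replacing $(\hat W_i,\hat\nu)$ by $(W_i,\nu)$ changes $\hat\Psi$ and its gradient by
$$O_P(n^{-1/2})\cdot n^{-1}\sum_iQ_iG_iX_i=O_P(n^{-1/2}).$$
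Equation (3) and Chebyshev's inequality now give $\|\hat\Psi(\alpha)\|=O_P(n^{-1/2})$. The bound on second derivatives gives $\nabla\hat\Psi=\dot\Psi+o_P(1)$ uniformly on the ball searched in Algorithm 1. By Lemma 2, that ball contains $\alpha$ with probability tending to one. On this event,
$$(c-o_P(1))\,|\hat\alpha-\alpha|\le\|\hat\Psi(\hat\alpha)-\hat\Psi(\alpha)\|\le2\|\hat\Psi(\alpha)\|=O_P(n^{-1/2}).\qquad∎$$

**Lemma 1 (Normal Scores).** For every $s\in(1,2)$ there are variables $X_i\ge1$, given by a fixed function of the latent responses of row $i$ and satisfying $EX_i^s\le M$, such that
$$|\hat W_i-W_i|\le O_P(1)\min(1,\,n^{-1/2}X_i)$$
simultaneously for all $i$.

*Proof.* Fix a continuous item. Let $U_i=\Phi(Z_i)$, let $\hat U_i$ be its rank divided by $n+1$, and let $F_n$ be the empirical distribution function of the $U_i$. We use two standard facts (Shorack and Wellner, 1986).

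- The ratios $\hat U_i/U_i$ and $(1-\hat U_i)/(1-U_i)$ and their reciprocals are $O_P(1)$ uniformly in $i$.
- For $0<\delta<1/2$, $\sup_t\sqrt n\,|F_n(t)-t|/\{t(1-t)\}^\delta=O_P(1)$.

Since $(\Phi^{-1})'(t)\le M/\{t(1-t)\}$, the first fact gives
$$|\hat Z_i-Z_i|\le O_P(1)\,\frac{|\hat U_i-U_i|}{U_i(1-U_i)}=O_P(1).$$
It also gives $1/n\le O_P(1)U_i(1-U_i)$. The second fact then yields $|\hat Z_i-Z_i|\le O_P(n^{-1/2})\{U_i(1-U_i)\}^{\delta-1}$. Choose $\delta$ with $s(1-\delta)<1$, and let $X_i$ be the sum of $\{U_i(1-U_i)\}^{\delta-1}$ over the items in $\mathcal C$.

Estimating the weights in $W$ adds $O_P(n^{-1/2})(1+|\mathbf Z_{i,\mathcal C}|)$. This obeys the same bound, because $|\mathbf Z_{i,\mathcal C}|\le MX_i$ and $\max_i|\mathbf Z_{i,\mathcal C}|=O_P(\sqrt{\log n})$. ∎

Let $h_m$ be the orthonormal Hermite polynomials for $\phi$. For a standard normal $e$ they satisfy
$$Eh_m(s+e)=s^m/\sqrt{m!},\qquad Eh_m\big(rx+\sqrt{1-r^2}\,e\big)=r^mh_m(x). \tag{7}$$
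We also use $h_m'=\sqrt m\,h_{m-1}$, Cramér's bound $|h_m(x)|\le2e^{x^2/4}$, and $|h_m(x)|\le e^{m/2+\sqrt m|x|}$. The last is Cauchy's estimate for the generating function.

**Lemma 2 (Pilot Estimator).** Let $N$ be the least integer with $N!\ge n$. There are estimators of $b_2$ and the $a_{2k}$ with error $O_P(N^{-1/2})$ in the setting of Theorem 2, and with error $O_P(n^{-1/2+M/\log\log n})$ in the setting of Theorem 3.

*Proof.* Put $v=1$ in the first setting and $v=1-\lambda_1^2$ in the second. Let $\xi=\eta/\sqrt v$ and
$$\Gamma(a,\beta)=E\big[Q\,(1,\xi)^T\Phi(a-\beta\xi)\big],$$
where $(a,\beta)$ ranges over a fixed large rectangle. The Jacobian with respect to $(a,-\beta)$ is $E[Q(1,\xi)^T(1,\xi)\phi(a-\beta\xi)]$. It is uniformly positive definite, because $EQ\ge c$ and $\xi$ is Gaussian. So $\Gamma$ has a Lipschitz inverse. Moreover,
$$\Gamma(a_{2k},b_2\sqrt v)=E\big[Q\,1\{Y_2\le k\}(1,W/\sqrt v)^T\big],$$
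and by Lemma 1 the sample version of the right side has error $O_P(n^{-1/2})$. We estimate $(a_{2k},b_2\sqrt v)$ by minimizing the distance between this sample version and an estimate $\hat\Gamma$. It remains to construct $\hat\Gamma$ with the stated uniform error.

By Parseval's identity, $\Gamma=\sum_mc_m\varphi_m(a,\beta)$. Here $c_m=E[Qh_m(\xi)]$, and the $\varphi_m$ are the Hermite coefficients of $(1,x)^T\Phi(a-\beta x)$. The derivative of this function is bounded in $L^2(\phi)$, so $\sum_m(1+m)|\varphi_m|^2\le M$. With $r^2=v/(v+1/\omega)$, equation (7) gives
$$c_m=E\big[Q\,r^{-m}h_m(rW/\sqrt v)\big].$$
Let $\hat c_m$ be the sample version, and put $\hat\Gamma=\sum_{m\le N}\hat c_m\varphi_m$.

Fix a small $\delta>0$. For $|w-W|\le K$, the summand and its gradient in $(w,v,\omega)$ are bounded by $M_KM^me^{\delta W^2}$. Lemma 1 and Chebyshev's inequality give $\sum_{m\le N}|\hat c_m-c_m|=O_P(M^Nn^{-1/2})$.

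In the first setting $\sum_m c_m^2\le1$, so the omitted terms contribute $O(N^{-1/2})$. In the second, $\xi\mid Z_1\sim\mathcal N(b_1Z_1,1)$ and $Z_1$ is bounded on $\{Q=1\}$. Hence $|c_m|\le M^m/\sqrt{m!}$ by (7), and the omitted terms contribute $O(M^Nn^{-1/2})$. Since $N\sim\log n/\log\log n$, both claims follow. ∎

## Appendix C: Proof of Theorem 3(iii)

We allow $K_2\in\{2,3\}$ and any $K_j\ge2$. Take the continuous margins to be standard normal. We vary only $b_2$ and $\pi$. The vector $\mathbf Z_{\mathcal C}-\gamma W$ then has a fixed law and is independent of $W$, $R$ and the ordinal items, so it can be discarded. Unmarked expectations and $L^2$ norms refer to complete data under $\theta_0$.

Let $N$ now be the largest integer with $N!\le n^{1/4}$. For each interval $I$, Lemma 3 bounds a linear functional on the subspace $\{(g,\bar g)\}$ of $L^2\oplus L^1$. Extend it by the Hahn–Banach theorem, represent the extension by an element of $L^2\oplus L^\infty$, and combine the intervals. This yields a function $\psi$ with $\|\psi\|_\infty\le M\sqrt{N!}$ such that
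$$\big|E[g\,\{\eta e_2-\psi(Z_1)\}]\big|\le Me^{-cN}\|g\|_2 \tag{8}$$
for all square integrable $g=g(Y_1,W,\mathbf Y_{\mathcal O})$.

With $c$ as in (8), put $\tau=n^{-1/2}e^{cN/2}=n^{-1/2+o(1)}$. Let $P_0$ be the observed law under $\theta_0$ and $\pi\equiv1/2$. Let $P_1$ be the observed law with $b_2$ replaced by $b_2+\tau$ and with $\pi=(1-\tau\psi)/2$. This mechanism is admissible for large $n$, because $\tau\|\psi\|_\infty\to0$.

Changing $b_2$ multiplies the joint density of the latent variables by $\ell=\exp(\tau\eta e_2-\tau^2\eta^2/2)$. Since $E\ell^2=(1-2\tau^2)^{-1/2}$, we have $\|\ell-1\|_2=O(\tau)$ and $\|\ell-1-\tau\eta e_2\|_2=O(\tau^2)$. By (8),
$$\big|E_1[Rg]-E_0[Rg]\big|=\tfrac12\big|E[g\{\ell(1-\tau\psi)-1\}]\big|\le M\big(\tau e^{-cN}+\tau^2\sqrt{N!}\big)\|g\|_2=o(n^{-1/2})\|g\|_2 .$$

Any bounded statistic $S$ of one observed row has the form $g_0+R(g_1-g_0)$, where $g_0$ does not involve $Y_2$. The mean of $g_0$ is the same under both laws, and $\|g_1-g_0\|_2^2\le4E_0S^2$. Hence the $\chi^2$-divergence of $P_1$ from $P_0$ is $o(1/n)$, and the total variation distance between $P_0^n$ and $P_1^n$ tends to zero. The two loadings differ by at least $c\tau$, and $N\sim\log n/(4\log\log n)$. Le Cam's two-point argument completes the proof. ∎

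**Lemma 3 (Approximate Moment Conditions).** Let $K_2\le3$ and $\Delta(\theta_0)>1$, and let $I$ be the interval of $Z_1$ corresponding to a category of $Y_1$. For $g=g(W,\mathbf Y_{\mathcal O})$ write $\|g\|_I^2=E[1_I(Z_1)g^2]$ and $\bar g(z)=E[g\mid Z_1=z]$. Then, for all $N\ge1$,
$$\big|E[1_I(Z_1)\,g\,\eta e_2]\big|\le Me^{-cN}\Big(\|g\|_I+\sqrt{N!}\int_I|\bar g|\phi\Big).$$

*Proof.* By homogeneity, assume that both terms in the parentheses are at most one. Put $f(x)=E[g\mid\eta=x]$. Call a function *negligible* if it is bounded by $Me^{-cN}$ on $[-c\sqrt N,c\sqrt N]$ for some $c,M$ that do not depend on $g$ or $N$.

*Step 1: $f$ is small.* Fix an interior point $z_0$ of $I$, and let $\xi=(\eta-\lambda_1z_0)/(1-\lambda_1^2)^{1/2}$. Given $Z_1=z$, we have $\xi\sim\mathcal N(s,1)$ with $s=b_1(z-z_0)$. Therefore
$$E[g^2\mid Z_1=z]=E[g^2e^{s\xi-s^2/2}\mid Z_1=z_0].$$
Integrating over a subinterval of $I$ centered at $z_0$ and using $\cosh\ge1$ gives $E[g^2\mid Z_1=z_0]\le M$.

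Expand $f(\eta)=\sum_md_mh_m(\xi)$. Given $Z_1=z_0$, the multiple correlation $r$ of $\xi$ with $(W,\mathbf Z_{\mathcal O})$ is less than one. By (7),
$$|d_m|\le Mr^m,\qquad \bar g(z)=\sum_md_ms^m/\sqrt{m!}.$$
On a fixed short interval $0\le s\le s_0\le1$, the terms with $m>N$ sum to at most $M/\sqrt{N!}$. The remaining polynomial therefore has $L^1[0,s_0]$ norm at most $M/\sqrt{N!}$.

The coefficients of a polynomial of degree $N$ are at most $M^N$ times this norm, as one sees by expanding in Legendre polynomials. Thus $|d_m|\le M^N\sqrt{m!/N!}\le Me^{-N}$ for $m\le N/2$. It follows that $\sum_m|d_m|\le Me^{-cN}$, and Cramér's bound gives
$$|f(x)|\le Me^{-cN+Mx^2},\qquad x\in\mathbb R. \tag{9}$$

*Step 2: growth bounds.* Let $\phi_\omega$ be the $\mathcal N(0,1/\omega)$ density, and put $F_{\mathbf y}(z)=\int g(w,\mathbf y)\phi_\omega(w-z)\,dw$. Then
$$f=\sum_{\mathbf y}F_{\mathbf y}\prod_{j\in\mathcal O}p_{jy_j}. \tag{10}$$
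Every $p_{jk}(x)$ is at least $\exp\{-u_jx^2/2-M(1+|x|)\}$, and $p_{jK_j}(x)\ge c$ for $x\ge0$.

Suppose that $y_j=K_j$ for all $j\notin J$. On the event $\{Z_1\in I,\mathbf Y_{\mathcal O}=\mathbf y\}$, the density of $\eta$ is then at least $\exp\{-(T_J-\omega)x^2/2-M(1+x)\}$ for $x\ge0$. Let $\rho_{\mathbf y}$ be the density of $W$ on this event. Convolving with $\phi_\omega$ and keeping only $x\in[\omega w/T_J,\ \omega w/T_J+1]$ gives
$$\rho_{\mathbf y}(w)\ge\exp\{-\omega(1-\omega/T_J)w^2/2-M(1+|w|)\},\qquad w\ge0 .$$
For $w<0$ the same bound holds with $T_{\mathcal O}$ in place of $T_J$.

By the Cauchy–Schwarz inequality, the square of $\int|g(w,\mathbf y)|\phi_\omega(w-x)\,dw$ is at most $\int\phi_\omega(w-x)^2/\rho_{\mathbf y}(w)\,dw$. Evaluating this Gaussian integral, we obtain
$$|F_{\mathbf y}(x)|\le e^{v_Jx^2/2+M(1+x)}\quad(x\ge0),\qquad v_J=\omega\,\frac{T_J-\omega}{T_J+\omega}.$$
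The same estimate with $J=\mathcal O$ applies to both signs of $x$. Since $v_{\mathcal O}<\omega$ and $|\phi_\omega(w-x-iy)|=e^{\omega y^2/2}\phi_\omega(w-x)$, the function $F_{\mathbf y}$ is entire and $|F_{\mathbf y}(z)|\le Me^{\omega|z|^2/2}$.

Substitute $p_{jK_j}=1-\sum_{k<K_j}p_{jk}$ in (10). This gives $f=\sum_{J\subseteq\mathcal O}f_J$, where $f_J$ is a signed sum of terms $F_{\mathbf y}\prod_{j\in J}p_{jk_j}$ with all $k_j<K_j$ and with $y_j=K_j$ for $j\notin J$. By (1),
$$|f_J(z)|\le Me^{M|z|^2},\qquad|f_J(iy)|\le Me^{(u_J+\omega)y^2/2},\qquad|f_J(x)|\le e^{-(u_J-v_J)x^2/2+M(1+x)}\quad(x\ge0). \tag{11}$$
The quantity $u_J-v_J$ increases with $u_J$, because the derivative of $v_J$ in $T_J$ is $2\omega^2/(T_J+\omega)^2<1$.

*Step 3: splitting at the gaps.* List the subsets of $\mathcal O$ as $J_1,J_2,\dots$ in nondecreasing order of $u_J$. Call $i$ a *cut* if exactly one of $J_i$ and $J_{i+1}$ contains item 2. We have $\omega+v_J=2\omega T_J/(T_J+\omega)$, so $\Delta(\theta_0)>1$ implies that at every cut
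$$u_{J_{i+1}}-v_{J_{i+1}}>u_{J_i}+\omega. \tag{12}$$
For a cut $i$, let
$$S_i=\sum_{l\le i}f_{J_l},\qquad H(z)=e^{(u_{J_i}+\omega)z^2/2}S_i(z).$$
By (11), $|H(z)|\le Me^{M|z|^2}$, and $H$ is bounded on the imaginary axis. On the positive real axis write $S_i=f-\sum_{l>i}f_{J_l}$. Then (9), (11) and (12) give, for some $\delta>0$,
$$|H(x)|\le Me^{-cN+Mx^2}+Me^{-\delta x^2}.$$
For $0\le x\le c'\sqrt N$ with $c'$ small, this is at most $2Me^{-\delta x^2}$. Lemma 4, applied to a constant multiple of $H$, shows that $S_i$ is negligible.

*Step 4: conclusion.* Let $f^{(k)}(x)=E[g\mid\eta=x,Y_2=k]$. By construction, $f^{(K_2)}=\sum_{J\not\ni2}f_J$. The list starts with $\emptyset$ and ends with $\mathcal O$, so this is an alternating sum of the $S_i$ over the cuts. Hence $f^{(K_2)}$ is negligible. Reversing the signs of all latent variables and the order of all categories leaves $\Delta$ unchanged, so $f^{(1)}$ is negligible too.

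If $K_2=3$, one category remains, and
$$p_{22}f^{(2)}=f-p_{21}f^{(1)}-p_{23}f^{(3)} .$$
Since $p_{22}(x)\ge e^{-M(1+x^2)}$, the function $f^{(2)}$ is also negligible. This is the only step that uses $K_2\le3$.

By conditional independence, $|E[1_I(Z_1)ge_2\mid\eta=x]|\le\sum_k|f^{(k)}(x)|$. So the event $\{|\eta|\le c\sqrt N\}$ contributes at most $Me^{-cN}$ to $E[1_I(Z_1)g\eta e_2]$. By the Cauchy–Schwarz inequality, its complement contributes at most $\|g\|_I\,(E[\eta^2;|\eta|>c\sqrt N])^{1/2}\le Me^{-cN}$. ∎

**Lemma 4 (Local Uncertainty Principle).** Let $\delta,K>0$. There is $\epsilon>0$ such that the following holds for all $L>0$. If $H$ is entire, $|H(z)|\le e^{K|z|^2}$ on $\mathbb C$, $|H(iy)|\le1$ for $y\ge0$, and $|H(x)|\le e^{-\delta x^2}$ on $[0,L]$, then $|H(z)|\le e^{-\epsilon^2L^2}$ for $|z|\le\epsilon L/2$.

*Proof.* On the quarter disc $\{z=re^{i\vartheta}:r<L,\ 0<\vartheta<\pi/2\}$, consider the harmonic function
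$$U(z)=-\delta\,\mathrm{Re}\,z^2+\frac{2\delta}\pi\,\mathrm{Im}\Big(z^2\log\frac zL\Big)=\delta r^2\Big\{\Big(\frac{2\vartheta}\pi-1\Big)\cos2\vartheta-\frac2\pi\sin2\vartheta\,\log\frac Lr\Big\}.$$
The subharmonic function $\log|H|-U$ is at most zero on the two straight sides and at most $(K+\delta)L^2$ on the arc. With $\zeta=z^2/L^2$, the harmonic measure of the arc is $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$, which is at most $2r^2/L^2$ for $r\le L/2$. For such $r$,
$$\log|H(z)|\le r^2\Big\{2K+3\delta-\frac{2\delta}\pi\sin2\vartheta\,\log\frac Lr\Big\}.$$
Choose $\epsilon\le1/2$ so small that the right side is at most $-18(K+1)r^2$ when $r=\epsilon L$ and $\pi/12\le\vartheta\le5\pi/12$.

These angles make up one sixth of the circle of radius $r=\epsilon L$, and $\log|H|-Kr^2\le0$ on the whole circle. For $|z|\le r/2$ the Poisson kernel is at least $1/3$. Therefore $\log|H(z)|\le Kr^2-(K+1)r^2=-\epsilon^2L^2$. ∎

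## References

Bonhomme, S.: Functional differencing. Econometrica **80**(4), 1337–1385 (2012)

Butucea, C., Taupin, M.-L.: New M-estimators in semi-parametric regression with errors in variables. Ann. Inst. H. Poincaré Probab. Stat. **44**(3), 393–421 (2008)

Cai, T.T., Low, M.G.: Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Stat. **39**(2), 1012–1041 (2011)

Cui, R., Bucur, I.G., Groot, P., Heskes, T.: A novel Bayesian approach for latent variable modeling from mixed data with missing values. arXiv:1806.04610 (2018)

Dhaene, G., Weidner, M.: Approximate functional differencing. arXiv:2301.13736 (2023)

D'Haultfœuille, X.: A new instrumental method for dealing with endogenous selection. J. Econometrics **154**(1), 1–15 (2010)

Feldman, J., Kowal, D.R.: Nonparametric copula models for multivariate, mixed, and missing data. arXiv:2210.14988 (2022)

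Feldman, J., Reiter, J.P., Kowal, D.R.: Gaussian copula models for nonignorable missing data using auxiliary marginal quantiles. arXiv:2406.03463 (2024)

Hardy, G.H.: A theorem concerning Fourier transforms. J. London Math. Soc. **8**, 227–231 (1933)

Harel, O., Schafer, J.L.: Partial and latent ignorability in missing-data problems. Biometrika **96**(1), 37–50 (2009)

Hoff, P.D.: Extending the rank likelihood for semiparametric copula estimation. Ann. Appl. Stat. **1**(1), 265–283 (2007)

Holman, R., Glas, C.A.W.: Modelling non-ignorable missing-data mechanisms with item response theory models. Brit. J. Math. Stat. Psy. **58**(1), 1–17 (2005)

Murray, J.S., Dunson, D.B., Carin, L., Lucas, J.E.: Bayesian Gaussian copula factor models for mixed data. J. Am. Stat. Assoc. **108**(502), 656–665 (2013)

Polyanskiy, Y., Wu, Y.: Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616 (2019)

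Rasch, G.: Probabilistic Models for Some Intelligence and Attainment Tests. Danish Institute for Educational Research (1960)

Rubin, D.B.: Inference and missing data. Biometrika **63**(3), 581–592 (1976)

Shorack, G.R., Wellner, J.A.: Empirical Processes with Applications to Statistics. Wiley (1986)

Stefanski, L.A.: Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. Commun. Stat. Theory Methods **18**(12), 4335–4358 (1989)

Stefanski, L.A., Carroll, R.J.: Conditional scores and optimal scores for generalized linear measurement-error models. Biometrika **74**(4), 703–716 (1987)

Tsiatis, A.A., Ma, Y.: Locally efficient semiparametric estimators for functional measurement error models. Biometrika **91**(4), 835–848 (2004)
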